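\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\DD}{{\mathsf D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the exact rate of convergence for a heavily loaded non-stationary multiprocessor system with light-tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the queue $M_t/G/c$ with identical servers and an exponentially bounded service density. The cumulative arrival intensity may deviate from linear growth by at most $A\sqrt c$. We prove that if the load satisfies $0<1-\rho\le\delta/\sqrt c$, where $\delta>0$ depends only on $G$ and $A$, then the exponential rate of convergence of the queue length equals that of the homogeneous $M/G/1$ queue with one server of speed $c$. For every $\rho<1$ the rate is at least a constant multiple of $\min\{1,c(1-\rho)^2\}$, uniformly in $c$. If the service tail also has an exponential lower bound, this order and the scale $1/\sqrt c$ are sharp.
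\end{abstract}

\section{Introduction}

This paper deals with the rate at which a multiprocessor queue with a time-varying arrival intensity forgets its initial state. Our starting point is the paper \cite{ZS} on a Markovian two-processor system. Its authors observe (Remark~2 there) that periodic terms in the intensities leave the rate of convergence unchanged. The rates in their examples are essentially $(\sqrt{\mu_*}-\sqrt{\la_*})^2$, where $\la_*$ and $\mu_*$ are the mean arrival intensity and the mean total service intensity. This is the decay parameter of a single processor of the same total capacity. The formula therefore combines averaging in time with pooling of the processors, and we ask whether these two principles hold outside Markovian models.

For $c$ identical exponential servers much is known. The spectrum of the homogeneous model was found in \cite{KM}. Van Doorn \cite{vD} proved that the pooled formula is exact above a critical load $\rho_c^*$, and Zeifman \cite{Z91} showed that $\rho_c^*\le(1-1/c)^2$. The logarithmic norm method gives corresponding bounds for time-varying intensities, see \cite{Z95,GZ}. Gamarnik and Goldberg \cite{GG} proved that $\sqrt c\,(1-\rho_c^*)\to1.857\ldots$, see also \cite{LK}. Thus the transition takes place in the Halfin--Whitt regime \cite{HW}.

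For non-exponential service the rate is classical when $c=1$, see the survey \cite{BvD} and also \cite{LMT}. For many servers there are limit theorems in the Halfin--Whitt regime \cite{Reed} and ergodicity results for the limit process \cite{AR}. We know of no earlier determination of the exact rate for a general class of service distributions with $c\ge2$, even for a constant arrival intensity.

We obtain such a result for $c$ identical servers and a service time $S$ with mean one and an exponentially bounded density. The cumulative arrival intensity may oscillate by $A\sqrt c$ around $\la_*t$. Theorem~\ref{t1} states that the rate of convergence is exactly
\begin{equation}
\gamma=\sup_{\theta\ge0}\big\{c\theta-\la_*(\EE e^{\theta S}-1)\big\}
\label{gamma}
\end{equation}
whenever the load $\rho=\la_*/c$ satisfies $0<1-\rho\le\delta/\sqrt c$. Here $\delta>0$ depends only on the service distribution and on $A$. So averaging and pooling are exact for each finite $c$, on a range of loads of Halfin--Whitt width. Theorem~\ref{t2} bounds the rate from below for all loads $\rho<1$, uniformly in $c$. When the service tail has an exponential lower bound, as for all phase-type distributions, it gives the exact order of the rate and shows that the width $1/\sqrt c$ cannot be enlarged by more than a constant factor.

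We do not find the best $\delta$, and the factors in front of the exponentials depend on $c$. Servers of different speeds, which are allowed in the Markovian model of \cite{ZS}, are not covered.

The proof reduces the problem to the time $T$ during which one marked server works without a break. After a change of measure the system has load one. The main step is to show that the total idle time of the other servers before $T$ has an exponential tail on the scale $\sqrt c$. Several tools are standard: monotonicity of the multiserver queue \cite{KW}, differentiation along a busy period \cite{Gl}, exponential change of measure (see \cite{SS} for multiserver queues), comparison with the infinite-server model \cite{EMW}, and the exponential renewal theorem \cite{St}. The renewal function and the infinite-server model were used for many-server queues in \cite{Reed}.

\section{Description of the model}

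The system has $c\ge1$ identical servers and an unlimited waiting room. Jobs are served in order of arrival. We make two assumptions.

\smallskip
\noindent(i) Jobs arrive according to a Poisson process. Its intensity $\la(t)$, $t\in\mathbb R$, is locally integrable and positive almost everywhere, and for some $\la_*>0$ and $A\ge0$
\begin{equation}
|\Lambda(s,t)-\la_*(t-s)|\le A\sqrt c\quad(s<t),\qquad \Lambda(s,t)=\int_s^t\la(v)\,dv .
\label{amp}
\end{equation}
Every periodic intensity satisfies (\ref{amp}) with some $A$.

\smallskip
\noindent(ii) Service times are independent of each other and of the arrivals. Their common distribution $G$ has mean $1$ and a density with
\begin{equation}
g(x)\le Ke^{-\eta x},\qquad x\ge0,
\label{dens}
\end{equation}
for some $K,\eta>0$.

\smallskip
Put $g(x)=0$ for $x<0$, $\bar G=1-G$, $\varphi(\theta)=\int e^{\theta x}g(x)\,dx$ and $\rho=\la_*/c$. We suppose that $\rho<1$.

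Let job $n$ have arrival time $a_n$, service time $S_n$, starting time $B_n$ and departure time $D_n=B_n+S_n$. Then $B_n=a_n$ for $n\le c$, and otherwise
\begin{equation}
B_n=\max\{a_n,\ \mbox{the $c$-th largest of }D_1,\dots,D_{n-1}\}.
\label{rec}
\end{equation}
Hence the number of jobs $X(t)$ in the system and the unfinished work $W(t)$ are nondecreasing functions of each service time. For the other jobs, deleting a job is the same as setting its service time to zero. We refer to these facts as {\it monotonicity}.

Denote by $\vp(t,k)$ and $E(t,k)$ the distribution and the mean of $X(t)$ when $k$ new jobs are present at time $0$. If the system starts empty at time $s$, then $X(t)$ increases as $s\downarrow-\infty$. The limit, which will be shown to be finite, is the {\it limiting regime}. Its distribution and mean are denoted by $\vp(t,*)$ and $E(t,*)$. They are periodic if $\la$ is periodic, and constant if $\la$ is constant.

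Throughout, $C,b,\alpha,\eps$ are positive constants that depend only on $G$ and $A$, and their values may change from line to line. Constants $C_*$ may also depend on $c$, $\rho$ and the initial numbers of jobs, but not otherwise on the function $\la$.

\section{Bounds on the rate of convergence}

Let either $0\le i<j<\infty$ or $(i,j)=(0,*)$. Let $\DD(t)$ stand for either of the two quantities
$$
\|\vp(t,j)-\vp(t,i)\|_1,\qquad E(t,j)-E(t,i).
$$

\begin{theorem}\label{t1}
Assume {\rm(i)} and {\rm(ii)}. There is $\delta=\delta(G,A)>0$ such that, for every $c\ge1$ and $0<1-\rho\le\delta/\sqrt c$,
$$
\DD(t)\le C_*e^{-\gamma t}\quad(t\ge0),\qquad \lim_{t\to\infty}t^{-1}\log\DD(t)=-\gamma ,
$$
where $\gamma$ is given by {\rm(\ref{gamma})}.
\end{theorem}

\begin{theorem}\label{t2}
Assume {\rm(i)} and {\rm(ii)}. For every $c\ge1$ and $\rho<1$,
$$
\DD(t)\le C_*\exp\big(-b\min\{1,c(1-\rho)^2\}\,t\big).
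$$
Suppose in addition that $\bar G(x)\ge e^{-\eta_1x}$ for some $\eta_1<\infty$ and all large $x$. Then
$$
\liminf_{t\to\infty}t^{-1}\log\DD(t)\ge-\min\{\eta_1,\,Cc(1-\rho)^2\},
$$
and this lower limit is strictly greater than $-\gamma$ when $1-\rho>C/\sqrt c$.
\end{theorem}

By the triangle inequality, the upper bounds also hold for the distance between any initial state and the limiting regime.

Consider now the system with $k+1$ jobs at time $0$, in which the service time of the first job has density $\bar G$ instead of $g$. The server of this job is called {\it marked}, and the other servers are {\it ordinary}. Let $T$ be the first time at which the marked server completes a job and finds nobody waiting. Let $\tau_0<\tau_1<\cdots$ be its completion times up to $T$, continued after $T$ with independent service times. These {\it epochs} form a delayed renewal process. Put $\Delta_k(t)=E(t,k+1)-E(t,k)$.

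\begin{lemma}\label{l1}
We have
\begin{equation}
\Delta_k(t)=\bar G(t)+\EE\Psi(t),\qquad \Psi(t)=\sum_{n:\ \tau_n<T}g(t-\tau_n).
\label{delta}
\end{equation}
Moreover, the following holds, where the hypotheses are required for all $k$ and all time shifts of $\la$.

{\rm(a)} If $\PP(T>t)\le C_*e^{-\beta t}$ with $0<\beta<\eta$, then $\DD(t)\le C_*e^{-\beta t}$.

{\rm(b)} If $\liminf t^{-1}\log\Delta_k(t)\ge-\beta$, then $\liminf t^{-1}\log\DD(t)\ge-\beta$.
\end{lemma}

\proof Give the first of the $k+1$ initial jobs a fixed service time $x$. The value $x=0$ corresponds to $k$ initial jobs. Since $S_n$ is independent of $(a_n,B_n)$,
$$
\EE X(t)=\one\{x>t\}+\sum_{n\ge2}\EE\big[\one\{a_n\le t\}\,\bar G(t-B_n(x))\big].
$$
By (\ref{rec}), $B_n(x)$ is continuous and piecewise linear with slopes $0$ and $1$. For fixed $x>0$, almost surely no departure coincides with an arrival or another departure. Tracing (\ref{rec}) backwards, we see that $B_n'(x)=1$ exactly when job $n$ is taken by the marked server before $T$. Now
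$$
\bar G(t-B_n(x))-\bar G(t-B_n(0))=\int_0^xg(t-B_n(v))B_n'(v)\,dv .
$$
Integration with respect to $G(dx)$ turns $dv$ into $\bar G(v)\,dv$, and (\ref{delta}) follows.

Let $f(s)$ and $f_1(s)$ be the means of $X(t)$ for the system started at time $s$ with no jobs and with one job. Conditioning on the first arrival gives $f(s)=\int_s^t\la(v)e^{-\Lambda(s,v)}f_1(v)\,dv$. Hence $f'=-\la(f_1-f)$, and for $s<0$
\begin{equation}
f(s)-E(t,0)=\int_s^0\la(v)\,\Delta_0^{(v)}(t-v)\,dv ,
\label{back}
\end{equation}
where $\Delta^{(v)}_0$ refers to the intensity $\la(v+\cdot)$.

(a) Given $T>n$, the mean number of epochs in $(n,n+1]$ is at most $C$. So (\ref{dens}) and (\ref{delta}) give
$$
\Delta_k(t)\le Ce^{-\eta t}+C\sum_{0\le n\le t}e^{-\eta(t-n)}\PP(T>n)\le C_*e^{-\beta t}.
$$
Summation over $k$, or (\ref{back}) with $s\to-\infty$, gives the bound for the means. In particular the limiting regime is finite. By monotonicity the two queue lengths can be coupled so that $X\le X'$, and then the distance between their distributions is at most $2\PP(X\ne X')\le2\EE(X'-X)$.

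(b) Let $j$ be finite. The claim for the means is immediate. Further,
$$
\EE(X'-X)\le(t^2+1)\sup_n\big(\PP(X'>n)-\PP(X>n)\big)+\EE[X';X'>t^2].
$$
The last term decays faster than any exponential, because $X'$ is at most $j$ plus the number of arrivals. This proves the claim for the distributions. For $j=*$, apply the same argument to the system started empty at time $-1$, using (\ref{back}) and Fatou's lemma. This system lies below the limiting regime. \qed

Let $Y(t)$ be the total service time of the jobs that have arrived by time $t$, including the initial ones. Put
$$
\iota(t)=(c-X(t))^+,\qquad I(t)=\int_0^t\iota(s)\,ds,\qquad \Xi(t)=ct-Y(t),
$$
and $\iota(t)=0$ for $t<0$. Thus $\iota(t)$ is the number of idle servers. Let $R(t)$ be the sum of the residual times of the jobs in service. Then
\begin{equation}
I=\Xi+W,\qquad W\ge R\ge0,\qquad W(t)=R(t)\ \mbox{ if }\ \iota(t)>0 .
\label{balance}
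\end{equation}
We use two filtrations. In $\cF_t$ a service time is revealed when the job arrives, and in $\cG_t$ when its service begins.

For $0\le\theta<\eta$, let $\PP_\theta$ be the law of the system with arrival intensity $\varphi(\theta)\la(t)$ and service density $g_\theta(x)=e^{\theta x}g(x)/\varphi(\theta)$, in which the first job has density proportional to $e^{\theta x}\bar G(x)$. Its load is $\rho\varphi'(\theta)$. On $\cF_t$ we have
\begin{equation}
\frac{d\PP}{d\PP_\theta}=Z\exp\big(-\theta Y(t)+\Lambda(0,t)(\varphi(\theta)-1)\big),\qquad Z=\EE e^{\theta Y(0)} .
\label{lr}
\end{equation}
Suppose that $\rho\varphi'(\theta_*)=1$ for some $\theta_*<\eta$. Then the supremum in (\ref{gamma}) is attained at $\theta_*$. Since $Y(t)\ge ct-I(t)$, we obtain
\begin{equation}
\PP(T>t)\le C_*e^{-\gamma t}\,\EE_{\theta_*}\big[e^{\theta_*I(t)};\,T>t\big].
\label{tilt}
\end{equation}
We therefore have to estimate the idle time accumulated before $T$ in a system with load one.

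\section{Auxiliary bounds}

Fix $\theta_0\in(0,\eta/2]$ with $\varphi(\theta_0)\le2$ and $\varphi'(\theta_0)\le2$. In this section and the next we work under $\PP_\theta$, where
$$
0\le\theta\le\theta_0,\qquad y_0:=c-\la_*\varphi'(\theta)\ge0,
$$
and we omit the subscript of $\PP_\theta$ and $\EE_\theta$. All constants are uniform in $\theta$. A generic service time $S$ now has mean $m\in[1,2]$ and density $g_\theta(x)\le Ke^{-\eta x/2}$. Condition (\ref{amp}) holds for the new intensity with $2A$ in place of $A$. In particular, the mean number of arrivals in a unit interval is at most $Cc$.

\begin{lemma}\label{l2}
If $\theta_0$ is small enough, the renewal density $u=\sum_{n\ge1}g_\theta^{*n}$ satisfies $|u(x)-1/m|\le Ce^{-\alpha x}$ for $x>0$, with some $\alpha\le\eta/8$.
\end{lemma}

\proof This is the usual argument (cf.\ \cite{St}), and only the uniformity needs to be checked. Let $\hat g_\theta$ be the Laplace transform of $g_\theta$. For small $\alpha$, the only zero of $1-\hat g_0$ in ${\rm Re}\,z\ge-2\alpha$ is the simple zero $z=0$, and $\hat g_0\to0$ at infinity in this half-plane. Also $\hat g_\theta\to\hat g_0$ uniformly there as $\theta\to0$. By Rouch\'e's theorem, for small $\theta$ the function $1-\hat g_\theta$ has only the zero $z=0$ in ${\rm Re}\,z\ge-\alpha$, and $|1-\hat g_\theta|\ge b$ on the boundary line. The transform of $u-g_\theta$ is $\hat g_\theta^2/(1-\hat g_\theta)$. Its integral in absolute value over that line is at most $C$, by Plancherel's theorem. Moving the inversion contour to this line and taking the residue $1/m$ at zero proves the claim. \qed

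Call a finite family of points {\it sparse} if each interval $[x,x+1)$ contains at most two of them.

\begin{lemma}\label{l3}
There is a process $\zeta(t)$ such that
\begin{equation}
\iota(t)\le y_0+C\sqrt c+Cce^{-\alpha t}+\sqrt c\,\zeta(t)^+,\qquad
\EE\exp\Big(p\sum_{i=1}^n\zeta(t_i)\Big)\le e^{Cp^2n}
\label{zeta}
\end{equation}
for all $t\ge0$, $p\ge0$ and sparse $t_1,\dots,t_n\ge0$. If $y_0=0$, then for every sparse family
\begin{equation}
\EE\exp\Big(\frac2{\sqrt c}\sum_{i=1}^n\iota(t_i)\Big)\le C_*C^n .
\label{iota}
\end{equation}
\end{lemma}

\proof Let $X_\infty(t)$ be the number of jobs with $0<a_n\le t<a_n+S_n$, and put $\zeta=(\EE X_\infty-X_\infty)/\sqrt c$. We have $X\ge X_\infty$ and
$$
\EE X_\infty(t)\ge\varphi(\theta)\la_*\EE\min(S,t)-2A\sqrt c\ge c-y_0-Cce^{-\alpha t}-2A\sqrt c .
$$
This is the first bound in (\ref{zeta}). The sum $\sum X_\infty(t_i)$ is the integral of a nonnegative function with respect to a Poisson measure. Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$, the logarithm of the expectation in (\ref{zeta}) is at most
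$$
\frac{p^2}{2c}\sum_{i,j}{\rm Cov}\big(X_\infty(t_i),X_\infty(t_j)\big).
$$
Each covariance is the mean number of jobs counted at both times, so it is at most $Cce^{-\alpha|t_i-t_j|}$. This gives the second bound. For (\ref{iota}), use $e^{x^+}\le1+e^x$ and expand the product. \qed

\begin{lemma}\label{l4}
Let $y_0=0$, and let $[s_i,t_i]\subset[0,\infty)$, $1\le i\le n$, be intervals of length at least $1$ with disjoint interiors. Then
$$
\EE\exp\Big(\frac{\eps}{\sqrt c}\sum_{i=1}^n\big(R(s_i)-R(t_i)\big)^+\Big)\le C_*C^n .
$$
\end{lemma}

\proof As above, it is enough to prove this without the positive parts. Put
$$
r(x)=m+\int_0^x(mu(v)-1)\,dv\quad(x\ge0),\qquad r(x)=-x\quad(x<0).
$$
For $x\ge0$ this is the mean residual time of a renewal process, and $r(x)=\EE r(x-S)$. By Lemma~\ref{l2}, $|r'(x)|\le Ce^{-\alpha x}$ for $x>0$. For each server, add the increments of $s\mapsto r(t-s)$ over its idle periods in $[0,t]$ and over its services begun by time $t$. The final value is the residual time if the server is busy at $t$, and $r(0)=m$ if it is idle. Summing over the servers, we get
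\begin{equation}
\begin{split}
R(t)={}&c\,r(t)-m\iota(t)-\int_0^tr'(v)\iota(t-v)\,dv+\sum_l\xi_l(t),\\
\xi_l(t)={}&\one\{B_l\le t\}\big(r(t-D_l)-r(t-B_l)\big).
\end{split}
\label{Rrep}
\end{equation}
The first term contributes at most $Cc$ to $\sum(R(s_i)-R(t_i))$. The $2n$ endpoints form a sparse family. So the two terms containing $\iota$ have the required exponential moment, by (\ref{iota}) and Jensen's inequality in $v$. By the Cauchy--Schwarz inequality it remains to treat $\sum_l\xi_l$, where $\xi_l=\sum_i(\xi_l(s_i)-\xi_l(t_i))$.

Let $w(s)$ be the sum of $e^{-\alpha|t-s|}$ over all endpoints $t$. Then $w\le C$ and $\int w\le Cn$. We have
$$
\xi_l(t)=\one\{B_l\le t\}\Big((D_l-t)^++O\big(e^{-\alpha(t-D_l)^+}\big)\Big).
$$
The function $t\mapsto\one\{B_l\le t\}(D_l-t)^+$ has total variation $2S_l$, and the intervals do not overlap. This gives the first of the bounds
$$
|\xi_l|\le C(1+S_l),\qquad |\xi_l|\le C(1+S_l)e^{\alpha S_l}w(B_l),
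$$
and a termwise estimate gives the second.

Let $l\ge2$, and let $\EE_l$ denote expectation given all arrival times and $S_1,\dots,S_{l-1}$. These determine $B_l$, and $\EE_l\xi_l=0$. Multiplying the two bounds, we find $\EE_l[\xi_l^2e^{2\eps|\xi_l|}]\le Cw(B_l)$ for small $\eps$. Hence
$$
\EE_le^{2\eps\xi_l/\sqrt c}\le e^{C\eps^2w(B_l)/c}.
$$
Since $w/c$ is bounded, we also have
$$
\EE_le^{-2w(B_l)\min(S_l,1)/c}\le e^{-bw(B_l)/c}.
$$
For small $\eps$, the Cauchy--Schwarz inequality now gives
$$
\EE_l\exp\big(\eps\xi_l/\sqrt c-w(B_l)\min(S_l,1)/c\big)\le1 .
$$
The corresponding factor for $l=1$ has mean at most $C$. By Fatou's lemma, so does the product of all the factors. Finally, at most $c$ jobs are in service at any time, so
$$
\sum_lw(B_l)\min(S_l,1)\le e^\alpha\sum_l\int_{B_l}^{D_l}w(s)\,ds\le Ccn .
$$
Thus $\EE\exp(\eps\sum_l\xi_l/\sqrt c)\le C^n$. \qed

Let $\chi(t)=\min\{\tau_n:\tau_n>t\}-t$. On $\{T>t\}$ this is the residual service time of the marked server, and it is known from $\cG_t$.

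\begin{lemma}\label{l5}
If $L\ge1$, $t_1\ge0$ and $t_{j+1}\ge t_j+L$, then
$$
\EE\exp\Big(\eps\sum_{j=1}^n\min(\chi(t_j),L)\Big)\le C^n,
$$
with constants independent of $L$.
\end{lemma}

\proof Let $0\le x_j\le L$ be integers, and suppose that the disjoint intervals $(t_j,t_j+x_j)$ contain no epochs. Group the nonempty ones according to the renewal interval that covers them. There are at most $2^n$ groupings. A group that begins at $t$ and has total length $x$ forces $\chi(t)\ge x$. Given the renewal process up to the end of the previous covering interval, this has probability at most $Ce^{-\alpha x}$, because $u$ is bounded and the renewal intervals have exponential tails. So the whole event has probability at most $C^ne^{-\alpha\sum x_j}$. Summation over the $x_j$ proves the lemma with $\eps=\alpha/2$. \qed

The next lemma says that the marked server is unlikely to stay busy through many periods of substantial idleness. This needs proof because the idle periods depend on its own epochs, and its hazard rate may vanish.

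Let $L$ be a large integer and $M=L^{1/8}$. An interval $[\sigma,\sigma+L]$ is called a {\it window}, and $[\sigma+2M,\sigma+L-M]$ is its {\it core}. Given $H\ge1$ and $y\ge\sqrt c/H$, we call the window {\it exposed} if
\begin{equation}
\chi(\sigma)\le M\qquad\mbox{and}\qquad\int_{\rm core}\min(\iota(t),Hy)\,dt\ge2y .
\label{exposed}
\end{equation}

\begin{lemma}\label{l6}
Let $L\ge C$. There is $\kappa=\kappa(G,A,L,H)>0$ with the following property. Let $\sigma_1,\sigma_2,\dots$ be $\cG_t$-stopping times, possibly using independent randomization, with $\sigma_{j+1}\ge\sigma_j+L$. Then the probability that $T>\sigma_n+L$ and at least $n/M$ of the windows $[\sigma_j,\sigma_j+L]$, $j\le n$, are exposed is at most $2e^{-\kappa n}$.
\end{lemma}

\proof Consider one window and condition on $\cG_\sigma$, with $T>\sigma$. Call the window {\it regular} if $(\sigma,\sigma+L]$ contains at most $L^2$ epochs and each of them is followed by another within time $M$. The conditional probability that it is not regular is at most $C/L+CLe^{-\alpha M}\le1/(4M)$. Let $\cK$ be the event that $T>\sigma+L$ and the window is regular and exposed. We claim that
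\begin{equation}
\PP(\sigma<T\le\sigma+L\mid\cG_\sigma)\ge\kappa_1\PP(\cK\mid\cG_\sigma)
\label{kill}
\end{equation}
for some $\kappa_1=\kappa_1(G,A,L,H)>0$. We may assume that $\chi(\sigma)\le M$.

First let $y<4L^2$, so that $c\le16H^2L^4$. Let $s$ be the first time from $\sigma$ on with $\iota(s)>0$. On $\cK$ we have $s\le\sigma+L-M$, $T>s$ and $\chi(s)\le M$. These three conditions are $\cG_s$-measurable. Given them, no job arrives in $(s,s+M]$ with probability at least $e^{-CcM}$, and in that case $T\le s+M$. This proves (\ref{kill}).

Now let $y\ge4L^2$. We construct the queue after $\sigma$ as follows. Give each job that is waiting at $\sigma$ or arrives later a provisional service time, and generate the future epochs independently of these times and of the arrivals. A job taken by the marked server at an epoch $\tau_n\in(\sigma,\sigma+L]$ with $\tau_n<T$ is served for the time $\tau_{n+1}-\tau_n$, and its provisional time is discarded. Every other job uses its provisional time. No decision made before a job starts depends on its service time. Hence the queue has the correct law, and the discarded times are independent copies of $S$, independent of the queue.

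Consider a reference system consisting of the $c-1$ ordinary servers, with their residual times at $\sigma$, which serves {\it all} these jobs with their provisional times. Let $\iota^\circ(t)$ be its number of idle servers. The process $\iota^\circ$ is conditionally independent of the epochs. Before time $\min(T,\sigma+L)$, the ordinary servers of the actual queue work as the reference system would with the jobs of the marked server deleted. By monotonicity, $\iota^\circ\le\iota$ during this time. On $\{T>\sigma+L\}$ we also have
$$
\int_\sigma^{\sigma+L}(\iota-\iota^\circ)\,dt\le\mbox{the sum of the discarded times}.
$$
Indeed, the left side is the extra work done by the reference system, whose unfinished work is the larger one.

On $\cK$ the sum of the discarded times has conditional mean at most $2L^2\le y/2$. So it is at most $y$ with probability at least $1/2$. In that case (\ref{exposed}) gives $\int_{\rm core}\min(\iota^\circ,Hy)\,dt\ge y$, and the set $J=\{t\in{\rm core}:\iota^\circ(t)>0\}$ has measure $|J|\ge1/H$. Thus
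$$
\PP(\cK\mid\cG_\sigma)\le2\,\PP(|J|\ge1/H\mid\cG_\sigma).
$$
The core lies at least $M$ after the first epoch of the window, and $u\ge1/4$ on $[M,\infty)$. Given $J$, the mean number of epochs in $J$ is therefore at least $|J|/4$. Given also that there is one, their mean number is at most $CL$. So $J$ contains an epoch $\tau$ with probability at least $b|J|/L$. In that case $T\le\tau$ almost surely: if $T\ge\tau$, then $\iota(\tau-)\ge\iota^\circ(\tau-)>0$, and nobody is waiting at $\tau$. This proves (\ref{kill}).

Let $\nu_n$ count the windows $j\le n$ for which $\cK$ occurs. By (\ref{kill}), the sequence $\one\{T>\sigma_n+L\}(1+\kappa_1)^{\nu_n}$ is a supermartingale with mean at most $1$. On the event in the lemma, either $\nu_n\ge n/(2M)$, or at least $n/(2M)$ windows end before $T$ and are not regular. Markov's inequality bounds the first probability and Azuma's inequality bounds the second. \qed

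\section{The case of load one}

\begin{proposition}\label{p1}
There is $\eps_0=\eps_0(G,A)>0$ such that, if $y_0=0$, then
$$
\EE\exp\big(\eps_0I(T)/\sqrt c\big)\le C_* .
$$
\end{proposition}

Lemmas \ref{l3}--\ref{l5} concern deterministic times. At load one the idle periods may be separated by very long excursions, so they could a priori occur only in exceptional states. The proof excludes this by comparing the number of possible positions of the idle periods with the probability of long excursions.

\medskip
\proof {\it Step 1. Passage times of $\Xi$.} The process $\Xi$ has independent increments and no upward jumps. Fix $s\ge0$ and put $\Xi_s(v)=\Xi(s+v)-\Xi(s)$. The mean arrival intensity is $c/m$, and $\EE(1-e^{-pS})\le pm-bp^2$ for $0<p\le1$. Therefore
$$
\psi(v):=\log\EE e^{p\Xi_s(v)}\ge bcp^2v-Cp\sqrt c .
$$
Let $V_x$ be the first passage time of $\Xi_s$ to the level $x\sqrt c$, where $x\ge1$. The martingale $e^{p\Xi_s(v)-\psi(v)}$ is bounded up to $V_x$, and it tends to zero if $V_x=\infty$. Optional stopping gives $\EE e^{-bcp^2V_x}\ge e^{-p\sqrt c(x+C)}$. With $p=(cN)^{-1/2}$ we obtain
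\begin{equation}
\PP(V_x>N)\le Cx/\sqrt N,\qquad N\ge1 .
\label{passage}
\end{equation}
The increment of $\Xi_s$ between $V_{2x}$ and the next integer has second moment at most $Cc$. Hence, for integer $N$,
\begin{equation}
\PP\Big(\max_{v=1,\dots,N}\Xi_s(v)\le x\sqrt c\Big)\le C\big(x/\sqrt N+x^{-2}\big).
\label{maxi}
\end{equation}
These bounds also hold conditionally at an $\cF_t$-stopping time $s$.

\smallskip
{\it Step 2. Sampling the idle time.} Let $L$ be a large integer, to be chosen in Step~4. Until then $C$, $b$ and $\eps$ do not depend on $L$. Take standard exponential variables $e_1,e_2,\dots$, independent of each other and of everything else. Put $\sigma_0=0$ and
$$
\sigma_{j+1}=\inf\big\{t\ge\sigma_j+L:\ I(t)-I(\sigma_j+L)\ge\sqrt c\,e_{j+1}\big\},\qquad d_j=\sigma_{j+1}-\sigma_j .
$$
We add the points $\sigma_j\le t$ to both $\cF_t$ and $\cG_t$. Since $I\ge\Xi$, the bound (\ref{passage}) shows that all $\sigma_j$ are finite and that $\EE d_0^{1/8}\le C_*$. Given the queue and the epochs, $(\sigma_1,\dots,\sigma_{n+1})$ has a density bounded by $\prod_{j=1}^{n+1}(\iota(t_j)/\sqrt c)$. In particular, almost surely $\iota(\sigma_j)>0$, and so $W(\sigma_j)=R(\sigma_j)$ for $j\ge1$.

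For $t'\ge t+L$ define
\begin{align*}
\Theta(t,t')={}&\log\Big(\frac1L\int_t^{t+L}e^{\iota(s)/\sqrt c}\,ds\Big)
+\max_{v\in\mathbb N,\ 1\le v\le t'-t}\frac{(R(t)-R(t+v))^+}{\sqrt c}\\
&+\min(\chi(t),L),
\end{align*}
and put $\Theta_j=\Theta(\sigma_j,\sigma_{j+1})$. All three terms are nonnegative. By Jensen's inequality, the first is at least $(I(t+L)-I(t))/(L\sqrt c)$.

For deterministic $t_1,\dots,t_{n+1}$ with $t_{j+1}\ge t_j+L$, H\"older's inequality gives
$$
\EE\exp\Big(2\eps\sum_{j=1}^n\Theta(t_j,t_{j+1})\Big)\le C_*C^n\prod_{j=1}^n(t_{j+1}-t_j).
$$
For the first term we have used (\ref{iota}), since one point from each window gives a sparse family. For the second we have replaced each maximum by a sum and used Lemma~\ref{l4}. For the third we have used Lemma~\ref{l5}. By (\ref{iota}) we also have $\EE\prod_{j\le n+1}(\iota(t_j)^2/c)\le C_*C^n$. Apply the density bound and the Cauchy--Schwarz inequality, and integrate over $t_1,\dots,t_{n+1}$. The result is
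$$
\EE\Big[\exp\Big(\eps\sum_{j=1}^n\Theta_j\Big)\prod_{j=0}^nd_j^{-3}\Big]\le C_*C^n .
$$
So, for some $C_1=C_1(G,A)$ and outside an event of probability $C_*e^{-n}$,
\begin{equation}
\sum_{j=1}^n\Theta_j\le C_1\Big(n+\sum_{j=0}^n\log d_j\Big).
\label{entropy}
\end{equation}

\smallskip
{\it Step 3. The lengths of the gaps.} Call an index $j\ge1$ {\it slow} if
$$
e_{j+1}>d_j^{1/4}\qquad\mbox{or}\qquad\max_{v\in\mathbb N,\ 1\le v\le d_j}\Xi_{\sigma_j}(v)\le2d_j^{1/4}\sqrt c .
$$
This event belongs to $\cF_{\sigma_{j+1}}$. By (\ref{maxi}),
$$
\PP\big(j\mbox{ is slow},\ 2^i\le d_j<2^{i+1}\mid\cF_{\sigma_j}\big)\le C2^{-i/4}.
$$
Hence $\EE[d_j^{1/8};\,j\mbox{ is slow}\mid\cF_{\sigma_j}]\le C$. It follows that the product of $d_j^{1/8}$ over $j=0$ and the slow $j\le n$ has mean at most $C_*C^n$. So the sum of $\log d_j$ over these indices is at most $Cn$, outside an event of probability $C_*e^{-n}$.

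If $j\ge1$ is not slow, then (\ref{balance}) gives, for some integer $v\le d_j$,
\begin{align*}
2d_j^{1/4}\sqrt c<\Xi_{\sigma_j}(v)&\le I(\sigma_{j+1})-I(\sigma_j)+R(\sigma_j)-R(\sigma_j+v)\\
&\le\sqrt c\,\big(d_j^{1/4}+L\Theta_j\big).
\end{align*}
Thus $d_j\le(L\Theta_j)^4$, and so $C_1\log d_j\le C\log L+\Theta_j/2$. Substituting these bounds in (\ref{entropy}), we obtain
\begin{equation}
\PP\Big(\sum_{j=1}^n\Theta_j>Cn\log L\Big)\le C_*e^{-n}.
\label{Theta}
\end{equation}

\smallskip
{\it Step 4. Many windows are exposed.} Given $\cF_{\sigma_j}$, the variable $\Xi_{\sigma_j}(L)$ is a constant minus a compound Poisson variable. Its mean is at least $-C\sqrt c$, and its variance is at least $bcL$ for large $L$. By the Berry--Esseen theorem, the inequality
\begin{equation}
\Xi_{\sigma_j}(L)\ge L^{1/3}\sqrt c
\label{drop}
\end{equation}
has conditional probability at least $1/3$ when $L\ge C$. By Azuma's inequality it holds for at least $n/4$ indices $j\le n$, outside an event of probability $e^{-bn}$. For large $L$, outside the event in (\ref{Theta}), at most $n/8$ indices have $\Theta_j>M=L^{1/8}$. So at least $n/8$ indices satisfy both (\ref{drop}) and $\Theta_j\le M$.

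For such an index $\chi(\sigma_j)\le M$, and (\ref{balance}) gives
$$
I(\sigma_j+L)-I(\sigma_j)\ge\Xi_{\sigma_j}(L)+R(\sigma_j+L)-R(\sigma_j)\ge(L^{1/3}-M)\sqrt c .
$$
Also
$$
\int_{\sigma_j}^{\sigma_j+L}\Big(\frac{\iota}{\sqrt c}-2M\Big)^+dt\le\int_{\sigma_j}^{\sigma_j+L}e^{\iota/\sqrt c-2M}\,dt\le Le^{-M}\le1 .
$$
The part of the window outside the core has length $3M$. Therefore
$$
\int_{\rm core}\min(\iota,2M\sqrt c)\,dt\ge\big(L^{1/3}-M-1-6M^2\big)\sqrt c\ge2\sqrt c
$$
for large $L$. The window is thus exposed, with $y=\sqrt c$ and $H=2M$.

Fix $L=L(G,A)$ so large that all these requirements hold and $M\ge8$. Lemma~\ref{l6} then gives $\PP(T>\sigma_{n+1})\le C_*e^{-bn}$. On the other hand,
$$
I(\sigma_{n+1})\le cL+\sqrt c\,\Big(\sum_{j=1}^{n+1}e_j+L\sum_{j=1}^n\Theta_j\Big).
$$
Together with (\ref{Theta}), this yields $\PP(I(T)>cL+Cn\sqrt c)\le C_*e^{-bn}$ for all $n$, which proves the proposition. \qed

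\section{The case $1-\rho\le\delta/\sqrt c$}

We return to the original measure $\PP$. Suppose that the root $\theta_*$ of $\rho\varphi'(\theta)=1$ exists. Since $\varphi'(\theta)\ge1+\theta$ and $\varphi(\theta)\ge1+\theta$,
\begin{equation}
\theta_*\le\frac{1-\rho}{\rho},\qquad\gamma\le c(1-\rho)\theta_*\le\frac{c(1-\rho)^2}{\rho}.
\label{size}
\end{equation}
The root exists and is less than $\theta_0$ whenever $\rho>\rho_0:=1/\varphi'(\theta_0)$.

\begin{lemma}\label{l7}
If the root $\theta_*<\eta$ exists, then $\liminf t^{-1}\log\DD(t)\ge-\gamma$.
\end{lemma}

\proof Take $\theta\in(\theta_*,\eta)$. Under $\PP_\theta$ the load exceeds one. As long as the queue is nonempty, the servers complete jobs according to $c$ independent renewal processes. By the strong law of large numbers, the number of arrivals minus the number of these completions is almost surely bounded below. Since $\la>0$ almost everywhere, any prescribed number of jobs can arrive before the first completion with positive probability. Hence $\PP_\theta(T=\infty)>0$.

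Let $\omega(t)$ be the time elapsed at $t$ since the last epoch. Given $\cG_s$, on $\{T>s\}$, the law of $\omega(t)$ converges in total variation to the stationary age distribution. This follows from the convergence of the renewal density, which the proof of Lemma~\ref{l2} gives for any fixed exponentially bounded density. For small $x>0$ the limit assigns a probability $q>0$ to the set $\{g\ge x\}$. Therefore
$$
\liminf_{t\to\infty}\PP_\theta\big(T=\infty,\ g(\omega(t))\ge x\big)\ge q\,\PP_\theta(T>s)-\PP_\theta(s<T<\infty),
$$
and the right side is positive for large $s$. On the event on the left we have $\Psi(t)\ge x$.

The variable $\Psi(t)$ is $\cF_t$-measurable, and $Y(t)/t\to\la_*\varphi'(\theta)$ in $\PP_\theta$-probability. So (\ref{delta}) and (\ref{lr}) give
$$
\liminf_{t\to\infty}t^{-1}\log\Delta_k(t)\ge\la_*(\varphi(\theta)-1)-\theta\la_*\varphi'(\theta).
$$
As $\theta\downarrow\theta_*$ the right side tends to $-\gamma$. It remains to apply Lemma~\ref{l1}(b). \qed

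\noindent{\bf Proof of Theorem \ref{t1}.} Choose $\delta\in(0,1/2]$ with
$$
\delta<1-\rho_0,\qquad2\delta\le\eps_0,\qquad2\delta^2<\eta .
$$
Let $1-\rho\le\delta/\sqrt c$. Then $\theta_*<\theta_0$, and (\ref{size}) gives $\theta_*\le\eps_0/\sqrt c$ and $\gamma<\eta$. Under $\PP_{\theta_*}$ we have $y_0=0$. By (\ref{tilt}) and Proposition~\ref{p1},
$$
\PP(T>t)\le C_*e^{-\gamma t}\,\EE_{\theta_*}e^{\eps_0I(T)/\sqrt c}\le C_*e^{-\gamma t}.
$$
Lemma~\ref{l1}(a) gives the upper bound, and Lemma~\ref{l7} gives the lower bound. \qed

{\bf Remark 1.} The threshold can be made explicit and independent of $A$ when the hazard rate is bounded below, at the price of a narrower range of loads for large $c$. Let $c\ge2$ and $g\ge h\bar G$ on $(0,\infty)$, where $0<h\le\eta$. Then the conclusions of Theorem~\ref{t1} hold whenever
\begin{equation}
1/\varphi'(h/c)\le\rho<1 .
\label{explicit}
\end{equation}
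Indeed, in this case $\theta_*\le h/c$ and $\gamma<c\theta_*\le\eta$. From $\bar G(x+v)\le e^{-hv}\bar G(x)$ it follows that under $\PP_{\theta_*}$ every service time, including the first, has hazard rate at least $h-\theta_*\ge(c-1)\theta_*$. A completion by the marked server while $\iota>0$ ends its busy period, and $\iota\le c-1$ before $T$. Hence $\one\{T>t\}e^{\theta_*I(t)}$ is a supermartingale in the filtration that reveals service times only on completion. Now apply (\ref{tilt}) and Lemmas \ref{l1} and~\ref{l7}. For exponential service, (\ref{explicit}) is the condition $\rho\ge(1-1/c)^2$ of \cite{Z91}.

\smallskip
{\bf Remark 2.} Let all servers work at a common periodic speed $\mu(t)$, positive almost everywhere, with mean $\bar\mu$. The change of time $t\mapsto\int_0^t\mu(s)\,ds$ reduces this model to ours. If the transformed model satisfies the hypotheses of Theorem~\ref{t1}, then the rate in the original time is $\sup_{\theta\ge0}\{c\bar\mu\theta-\la_*(\varphi(\theta)-1)\}$. It again depends only on the mean intensities.

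\section{The case $1-\rho>\delta/\sqrt c$}

\noindent{\bf Proof of Theorem \ref{t2}.} For $\theta\le\theta_0$ we have $\varphi(\theta)-1\le\theta+C\theta^2$. Taking for $\theta$ a small multiple of $1-\rho$ in (\ref{gamma}), we get
\begin{equation}
\gamma\ge bc(1-\rho)^2 .
\label{glow}
\end{equation}
So the upper bound for $1-\rho\le\delta/\sqrt c$ follows from Theorem~\ref{t1}.

Now let $y=c-\la_*>\delta\sqrt c$. We use Section~4 with $\theta=0$ and $y_0=y$. Let $N=nL$, where the integer $L$ is chosen below. Chernoff's bound for $Y(N)$, with a small multiple of $1/\sqrt c$ as the parameter, gives
$$
\PP\big(I(N)<yN/2\big)\le\PP\big(Y(N)>\la_*N+yN/2\big)\le C_*e^{-bN}.
$$
Let $C_2$ be the constant in the exponent in (\ref{zeta}). Using $e^{x^+}\le1+e^x$ at the points $v,v+1,\dots,v+N-1$, and then Jensen's inequality in $v\in[0,1)$, we obtain
$$
\EE\exp\Big(p\int_0^N(\zeta(t)-C_2p)^+dt\Big)\le2^N .
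$$
With $p=8/\delta$, the integral exceeds $\delta N/8$ with probability at most $(2/e)^N$. If it does not, the first bound in (\ref{zeta}) gives $\int_0^N(\iota-Hy)^+dt\le yN/8+Cc$ for some $H=H(G,A)\ge1/\delta$. Hence, for $N\ge C_*$ and outside an event of probability $C_*e^{-bN}$,
\begin{equation}
\int_0^N\min(\iota(t),Hy)\,dt\ge yN/4 .
\label{total}
\end{equation}

Take the windows beginning at $\sigma_j=(j-1)L$, $1\le j\le n$. By Lemma~\ref{l5}, outside an event of probability $e^{-n}$, at most $Cn/M$ of them have $\chi(\sigma_j)>M$. Every other window that is not exposed contributes at most $2y+3MHy$ to (\ref{total}). So the windows that are not exposed contribute at most
$$
ny\,(CHL/M+2+3MH)\le nyL/8,
$$
provided $L=L(G,A)$ is large. Each window contributes at most $HyL$. Thus at least $n/(8H)$ windows are exposed, and this is at least $n/M$ for large $L$. Lemma~\ref{l6} gives $\PP(T>t)\le C_*e^{-bt}$, and we may take $b<\eta$. Lemma~\ref{l1}(a) completes the proof of the upper bound.

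Suppose finally that $\bar G(x)\ge e^{-\eta_1x}$ for large $x$. By (\ref{delta}), $\Delta_k(t)\ge\bar G(t)$. So Lemma~\ref{l1}(b) shows that the lower limit is at least $-\eta_1$. If $\rho>\rho_0$, it is also at least $-c(1-\rho)^2/\rho_0$, by Lemma~\ref{l7} and (\ref{size}). If $\rho\le\rho_0$, then $\eta_1\le Cc(1-\rho)^2$. The last assertion of the theorem follows from (\ref{glow}), which gives $\gamma>\eta_1$ when $1-\rho>C/\sqrt c$. \qed

\section{Examples}

{\bf Example 1.} Let the service time have the Erlang distribution with $l$ phases and mean $1$, so that $\varphi(\theta)=(1-\theta/l)^{-l}$. For $0<1-\rho\le\delta/\sqrt c$ and every intensity satisfying (i), the exact rate is
$$
\gamma=c\big(l+\rho-(l+1)\rho^{1/(l+1)}\big).
$$
For $l=1$ this is $(\sqrt c-\sqrt{\la_*})^2$. Examples 1 and 2 of \cite{ZS} have $c=2$, $l=1$ and loads $1/4$ and $3/4$, so they satisfy (\ref{explicit}). In the time units of that paper their exact rates are $1$ and $7-4\sqrt3$, in agreement with the bounds given there.

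\smallskip
{\bf Example 2.} Let $G$ satisfy (ii), and let $\la(t)=c-B\sqrt c+\sqrt c\,\sin2\pi t$ with fixed $B>0$ and large $c$. Then (\ref{amp}) holds with $A=1/\pi$. By Theorem~\ref{t2}, the rate stays bounded away from zero as $c\to\infty$. If $B\le\delta(G,1/\pi)$, the rate equals $\gamma$ for each such $c$, and expansion of $\varphi$ at zero gives
$$
\lim_{c\to\infty}\gamma=\frac{B^2}{2\,\EE S^2}.
$$
In this range of $B$ the limiting rate therefore depends on the service distribution only through its first two moments. For exponential service it is the value $B^2/4$ found in \cite{GG} for the homogeneous model.

\end{document}
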